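# Pairs, After All: The Number of Identities Needed to Certify and Learn a Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A verification system is calibrated, and often trained, on the $\binom m2$ impostor pairs formed by $m$ identities. Khazem (2026) showed that hub identities can reduce the worth of these pairs, for a threshold, to about $m$ independent trials. We determine how many identities the best rule needs. For every population, and with confidence $1-\delta$, the deployed rule must have false-accept rate at most $\alpha$ and true-accept rate within $\varepsilon$ of the oracle in a given class. For the thresholds of $M$ scores, the minimax number of identities is of order
$$\frac{\log(M/\delta)}{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac{\log(M/\delta)}{\alpha}}+\frac{\log(1/\delta)}{\sqrt{\varepsilon\alpha}} .$$
The same holds, up to a logarithm, with a VC dimension $V$ in place of $\log M$. A rule that stays inside the class can need $V/(\alpha\varepsilon^2)$ identities. For one score and $\alpha\ll\varepsilon^2\ll1$ we also find the constant: $\binom m2\sim4z_\delta^2/(\alpha\varepsilon^2)$, where $z_\delta$ is the normal quantile. This is the sample size of a binomial test, so $m$ identities are then worth exactly $\binom m2$ independent trials. No assumption is made on hubs. The proofs rest on a uniform bound for degree-penalized U-statistics with remainder of order $1/m^2$, and on a sequential screen that finds the hubs.

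## 1 Introduction

The operator of a verification system wants two things. The system actually deployed should have a false-accept rate (FAR) below a small level such as $\alpha=10^{-6}$. It should also accept nearly as many genuine trials as it could if the population were known. Labelled identities are the scarce resource, so it matters whether these goals take about $1/\alpha$ identities or about $1/\sqrt\alpha$.

Khazem (2026) proved that calibration-only thresholds need about $1/\alpha$. That paper's transductive rule, COVE, can accept at levels of order $1/m^2$. However, it controls the FAR only on average over calibration sets, its power bound needs conditions on hubs, and its score is fixed in advance. The conditional problem is left open there.

This paper solves the conditional problem together with the problems of power and of learning the score.

(i) We show that standard rules cannot use the pairs in the worst case. Learners confined to their class need order $V/(\alpha\varepsilon^2)$ identities, and COVE needs order $1/\alpha$ to match the oracle reliably (Theorem 1).

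(ii) We give a rule, SIEVE, with calibration-conditional FAR control and near-oracle power under every population. It uses $\tilde O(V/\varepsilon^2+\sqrt{V/\alpha}/\varepsilon)$ identities (Theorem 2).

(iii) We prove that this is optimal in the level, accuracy, confidence and class size simultaneously (Theorem 3). For a fixed score we identify the leading constant (Theorem 4).

## 2 Related work

**Conformal inference and biometric error rates.** The closest work is Khazem (2026), from which we take the setting and the hub-contamination argument. Conformal methods for dyadic data are developed by Lunde et al. (2026), and calibration-conditional validity for independent samples by Vovk (2012). The subset bootstrap (Bolle et al., 2004) accounts for shared identities without a finite-sample guarantee.

**Learning from dependent pairs.** Our objective is Neyman–Pearson learning (Scott and Nowak, 2005) on pairs. Vogel et al. (2018) study it for similarity learning with finitely many classes. They guarantee a FAR of $\alpha+O(\sqrt{V/m})$, which is informative for $m\gtrsim V/\alpha^2$. Distribution-free analyses of U-processes and of reused tuples have an effective sample size at most linear in the number of points (Clémençon et al., 2008; Coregliano and Malliaris, 2024; Hieu and Ledent, 2025). Theorem 1 shows that a better analysis of in-class learners cannot change this here.

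**Techniques.** Our penalized count is a relative of the flow-based extensions used in node privacy (Kasiviswanathan et al., 2013; Raskhodnikova and Smith, 2016). Chaudhuri et al. (2024) also down-weight atypical points of a U-statistic. We analyse the count with Marton's (1996) inequality, trading penalty for concentration in the spirit of Bobkov et al. (2001). The screen resembles the algorithm of Kleitman and Winston (1982), and its charging argument resembles Veldt's (2024) for random greedy vertex covers. One lower bound uses Paninski's (2008) construction. High confidence and sharp constants in that uniformity-testing problem are treated by Diakonikolas et al. (2018) and Gupta and Price (2022).

## 3 Setting

Units (images or their embeddings) lie in a Polish space. A *population* is a symmetric law $P$ of genuine pairs, with marginal $Q$.

**Assumption 1 (sampling).** The data are $m$ independent pairs from $P$, one per identity. Genuine trials have law $P$ and impostor trials have law $Q\otimes Q$.

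This holds when identities are i.i.d. and the images of an identity are conditionally i.i.d. All our lower bounds use populations of that kind, and they allow any number of images per identity.

A *verifier* is a symmetric measurable function $\phi$ with values in $[0,1]$, the probability of accepting a pair. A *matcher* is a $\{0,1\}$-valued verifier. Write
$$\mathrm{FAR}(\phi)=\iint\phi\,dQ\,dQ,\qquad \mathrm{TAR}(\phi)=\int\phi\,dP,\qquad h_\phi(x)=\int\phi(x,y)\,Q(dy).$$
Single integrals are against $Q$ unless stated otherwise. For a class $\mathcal H$ of matchers containing $0$, the oracle rate is $\mathrm{TAR}^*=\sup\{\mathrm{TAR}(a):a\in\mathcal H,\ \mathrm{FAR}(a)\le\alpha\}$.

**Definition 1.** A learner with output $\hat\phi$ is *accurate* if, for every population,
$$\mathbb P\big(\mathrm{FAR}(\hat\phi)>\alpha\big)\le\delta\qquad\text{and}\qquad\mathbb P\big(\mathrm{TAR}(\hat\phi)<\mathrm{TAR}^*-\varepsilon\big)\le\delta .$$
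Let $m^*$ be the least $m$ for which an accurate learner exists.

The *thresholds* of a symmetric score $g$ are the matchers $\mathbf 1\{g\ge\tau\}$ and $\mathbf 1\{g>\tau\}$, $\tau\in[-\infty,\infty]$. Put $L=\log(12/\delta)$ and
$$K=\begin{cases}\log M+L&\text{if $\mathcal H$ consists of thresholds of $M$ scores},\\ V\log m+L&\text{if $\mathcal H$ has VC dimension at most $V$}.\end{cases}$$
The first case includes every class with $M$ members, and $M=1$ is threshold calibration. VC classes are taken to be countable, to avoid measurability questions. The letters $c,C$ denote positive absolute constants that may change between lines.

## 4 What standard rules can guarantee

Call a learner *proper* if it outputs a member of $\mathcal H$ or a mixture of members. Training a score on all pairs and then thresholding it is proper. COVE is not proper. It accepts when the trial's score has rank at most $\alpha\binom{m+2}2$ among all pairs of calibration and trial units, with ties counted against the trial.

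**Theorem 1 (standard rules).** Let $\alpha,\delta\le1/20$ and $\varepsilon\le1/100$.

(a) For each $V\ge1$ there is a class of $2^V+1$ matchers for which every accurate proper learner needs $m\ge cV/(\alpha\varepsilon^2)$.

(b) If $3\le m\le1/(4\alpha)$, there are a score and a population with $\mathrm{TAR}^*\ge0.9$ for which COVE rejects every trial with probability at least $3/32$ over the calibration set.

*Proof idea.* In (a), each member of the class accepts hubs of mass about $\alpha/V$, and a proper learner must estimate these masses. In (b), one hub in the calibration set uses up all the ranks that COVE can accept (Appendix A.4). ∎

## 5 SIEVE: penalize, then screen

The way around Theorem 1 starts from the fact that a genuine probe also has law $Q$. If $\mathrm{FAR}(a)\le\alpha$, the units with $h_a\gg\alpha$ have small mass, so rejecting them loses few genuine trials. The difficulty is to do this for a learned matcher and with high confidence, while losing only an $\varepsilon$ fraction of the level.

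**Theorem 2 (finite-sample guarantee).** For all $\alpha,\varepsilon,\delta\in(0,1)$, Algorithm 1 below is accurate whenever
$$m\ \ge\ C\left(\frac K{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac K\alpha}+\frac L{\sqrt{\varepsilon\alpha}}\right).\tag{1}$$

### 5.1 A count that concentrates

For a matcher $a$, i.i.d. units $Z_1,\dots,Z_n\sim Q$ and $\lambda\ge0$, define
$$N_\lambda(a)=\max\Big\{\sum_{i<j}b_{ij}-\frac\lambda2\sum_i\Big(\sum_{j\ne i}b_{ij}\Big)^2:\ 0\le b_{ij}=b_{ji}\le a(Z_i,Z_j)\Big\}.$$
Thus $N_0$ is the number of false matches, and the penalty discounts matches that share an identity. The population analogue is
$$\Phi_\mu(a)=\sup\Big\{\mathrm{FAR}(b)-\mu\int h_b^2:\ b\text{ a verifier},\ b\le a\Big\}.$$
Both are non-decreasing in $a$.

**Proposition 1 (penalized count).** Let $12\le n\le m$, $0<\lambda\le1/4$ and $\mu=4\lambda n$. Each of the following holds with probability at least $1-e^{-L}$.

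(a) For a fixed matcher $a$, $\ N_\lambda(a)\le\binom n2\mathrm{FAR}(a)+L/\lambda$.

(b) For a fixed $s$, every $a\in\mathcal H$ with $N_\lambda(a)\le s$ satisfies $(1-2\lambda)\binom n2\Phi_\mu(a)\le s+17K/\lambda$. For a VC class this holds for all $s$ at once.

A small $\Phi_\mu$ means a small FAR away from a few hubs.

**Lemma 1 (hub set).** For every matcher $a$ and $\mu>0$ there is a set $B$ of units with the following property. Let $a_0$ be $a$ restricted to pairs outside $B$, and let $h_0=h_{a_0}$. Then $h_0\le1/(2\mu)$ everywhere, and
$$\int(h_0-\mu h_0^2)+\frac{Q(B)}{4\mu}\le\Phi_\mu(a).\tag{2}$$
In particular, $\mathrm{FAR}(a_0)\le2\Phi_\mu(a)$ and $Q(B)\le4\mu\Phi_\mu(a)$.

Taking $\lambda=1/4$ gives a generalization bound for any VC class of relations. With probability $1-e^{-L}$, each member has FAR at most $C(N_0+K)/n^2$ outside a set of units of mass at most $C(N_0+K)/n$.

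### 5.2 Finding the hubs

The set $B$ is unknown. Rejecting every unit with many matches does not work, because a few hubs can give every unit many matches. We therefore let a unit count against others only while it is itself in good standing.

A *screen* takes a set $A_0$, an integer $D$ and units $Z_1,\dots,Z_n$. At step $r$, if $Z_r\in A_{r-1}$, then $Z_r$ *strikes* every $x\in A_{r-1}$ with $a(x,Z_r)=1$. The set $A_r$ consists of the points of $A_0$ with fewer than $D$ strikes so far. The output is $A_n$.

Given $a$, $\lambda$, $L$ and three independent blocks of $n$ units, define a weight $v$ in three stages.

1. Screen the whole space with the first block and $D_1=\lceil2/\lambda+16(L+\log(\alpha n^2))\rceil$.
2. Screen the result with the second block and $D_2=\lfloor1/(64\lambda)\rfloor$. Call the output $A$.
3. Set $v(x)=\mathbf 1_A(x)(1-12\lambda)^{d(x)}$, where $d(x)$ counts the units of the third block that lie in $A$ and match $x$.

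Write $a^v(x,y)=a(x,y)v(x)v(y)$.

**Proposition 2 (screening).** Let $n\ge2$, $0<\lambda\le1/64$, $\mu=4\lambda n$ and $\alpha n^2\ge1$. Let $L\ge1$ be arbitrary. If $\Phi_\mu(a)\le2\alpha$ and $LD_1\le\alpha n^2$, then with probability at least $1-9e^{-L}$,
$$\mathrm{FAR}(a^v)\le\Phi_\mu(a)+\frac{CLD_1}{n^2},\qquad \mathrm{TAR}(a^v)\ge\mathrm{TAR}(a)-C\lambda\alpha n .$$

*Proof idea.* The first screen caps the impostor rate of the surviving units. The second bounds the false accepts at $B$ by the term $Q(B)/(4\mu)$ of (2). The discount recovers the term $\mu\int h_0^2$. Little mass is lost because, by symmetry, hubs deal as many strikes as they receive, and each receives at most $D$ (Appendix A.3). ∎

### 5.3 Algorithm and cost

> **Algorithm 1 (SIEVE).** Set $n=\lfloor m/4\rfloor$, $\eta=\varepsilon/C_1$ and $\lambda=\eta/(1+\alpha n)$, where $C_1$ is a large absolute constant.
>
> 1. On $n$ identities, call $a\in\mathcal H$ *feasible* if $N_\lambda(a)\le\alpha\binom n2+L/\lambda$, using one unit per identity.
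> 2. Let $\hat a$ be a feasible matcher that accepts the most genuine pairs of these identities.
> 3. Compute the weight $v$ for $\hat a$ from $3n$ further identities.
> 4. Output $\hat\phi=(1-\varepsilon/2)\,\hat a^v$.

Step 3 takes $O(m^2)$ evaluations of $\hat a$ once, and each trial takes $O(m)$. For a single score, steps 1 and 2 are a binary search over convex quadratic programs.

*Proof of Theorem 2.* With $C$ large in terms of $C_1$, condition (1) gives
$$n\ge K/\eta^2,\qquad\alpha n^2\ge K/\eta^2,\qquad\alpha n^2\ge L^2/\eta .$$
Hence $K/\lambda\le2\eta\alpha n^2$. Also $\log^2(\alpha n^2)\le3\sqrt{\alpha n^2}\le3\eta\alpha n^2$, so $LD_1\le C\eta\alpha n^2$. Here and below the constants do not depend on $C_1$.

Fix $a^*\in\mathcal H$ with $\mathrm{FAR}(a^*)\le\alpha$ and $\mathrm{TAR}(a^*)\ge\mathrm{TAR}^*-\eta$. Outside probability $3e^{-L}$, three things hold:

- $a^*$ is feasible, by Proposition 1(a).
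- $\Phi_\mu(\hat a)\le(1+C\eta)\alpha$, by Proposition 1(b).
- All empirical true-accept rates are within $C\sqrt{K/n}\le C\eta$ of their means, by the Dvoretzky–Kiefer–Wolfowitz or Vapnik–Chervonenkis inequality.

So $\mathrm{TAR}(\hat a)\ge\mathrm{TAR}^*-C\eta$. Apply Proposition 2 conditionally on $\hat a$, noting that $\lambda\alpha n\le\eta$. Outside total probability $12e^{-L}=\delta$,
$$\mathrm{FAR}(\hat\phi)\le(1-\varepsilon/2)(1+C\eta)\alpha,\qquad\mathrm{TAR}(\hat\phi)\ge\mathrm{TAR}^*-\varepsilon/2-C\eta .$$
Choosing $C_1$ large completes the proof. ∎

The theorem also covers probes and references of different types, such as images and enrolled templates. Take the disjoint union of the two spaces and order each genuine pair at random. This halves every FAR, so run the algorithm at level $\alpha/2$.

## 6 Optimality and the worth of a pair

The *equality matcher* is $\mathbf 1\{x=y\}$ on $[0,1]$. Identifying $[0,1]$ with an arc of the sphere, it is a threshold of cosine similarity.

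**Theorem 3 (all rules).** Let $\alpha,\delta\le1/20$ and $\varepsilon\le1/100$.

(a) If $\mathcal H$ contains the equality matcher, then
$$m^*\ge c\Big(\frac L{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac L\alpha}+\frac L{\sqrt{\varepsilon\alpha}}\Big).$$

(b) For each $V\ge1$, some class of $2^V+1$ matchers has
$$m^*\ge c\Big(\frac V{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac V\alpha}\Big).$$

A class of $2^V+1$ matchers has VC dimension at most $V$. So (1) is the minimax order for $M$ scores, and it is minimax for VC classes up to the $\log m$ in $K$.

The three terms have separate causes (Appendix A.5). The first is the cost of estimating quantities that average over identities. The second is the cost of counting rare matches among $m^2$ pairs. The third comes from a group of mutual look-alikes of mass about $L/m$, which the sample misses with probability about $\delta$.

When the second term dominates, we can determine its constant. Let $\Psi$ be the standard normal upper tail and $\Psi(z_\delta)=\delta$.

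**Theorem 4 (exact constant).** Fix $\delta\in(0,1/2)$, and let $\varepsilon\to0$ and $\alpha/\varepsilon^2\to0$. For the thresholds of one score, uniformly in the score,
$$\binom{m^*}2\le(1+o(1))\,\frac{4z_\delta^2}{\alpha\varepsilon^2},$$
and one image per identity suffices. If the equality matcher is one of the thresholds, the reverse inequality also holds.

The right side is the number of independent trials that a binomial test needs to separate the rates $\alpha$ and $\alpha/(1-\varepsilon)$ with both errors $\delta$. Khazem (2026) found that the binomial bound over pairs can miss its target in more than half of the calibration draws. In the regime of Theorem 4, the binomial margin becomes valid for every population once matches are counted by $N_\lambda$ and trials are screened.

*Proof idea.* Matches at units with $h_a\ll1/m$ have an asymptotically Poisson count. All other units inflate the variance, but they move the penalized count by more than the fluctuation they add (Appendix A.6). ∎

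## 7 Limitations

*Sampling.* We need i.i.d. identities, which is stronger than exchangeability. Population shift and targeted attacks are not covered.

*Who is rejected.* The verifier is randomized, and its loss of at most $\varepsilon$ in true-accept rate is an average. Screened units are always rejected and need another way to authenticate.

*Constants and computation.* The constants in Theorem 2 are not optimized, Theorem 4 is asymptotic, and we report no experiments. For a general class, step 2 may be computationally hard.

*Worst case.* The lower bounds use constructed classes and populations. We do not know whether the $\log m$ for VC classes is necessary.

## References

- Barbour, Holst and Janson (1992). *Poisson Approximation*. Oxford.
- Bobkov, Gentil and Ledoux (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80.
- Bolle, Ratha and Pankanti (2004). Error analysis of pattern recognition systems: the subsets bootstrap. *Comput. Vis. Image Underst.* 93.
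- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford.
- Chaudhuri, Loh, Pandey and Sarkar (2024). On differentially private U statistics. arXiv:2407.04945.
- Clémençon, Lugosi and Vayatis (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- Coregliano and Malliaris (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.
- Diakonikolas, Gouleakis, Peebles and Price (2018). Sample-optimal identity testing with high probability. *ICALP*.
- Gozlan, Roberto, Samson and Tetali (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273.
- Gupta and Price (2022). Sharp constants in uniformity testing via the Huber statistic. *COLT*.
- Hieu and Ledent (2025). Generalization analysis for supervised contrastive representation learning under non-IID settings. *ICML*.
- Kasiviswanathan, Nissim, Raskhodnikova and Smith (2013). Analyzing graphs with node differential privacy. *TCC*.
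- Khazem (2026). Identities, not pairs: distribution-free false-accept control for embedding-based verification. arXiv:2610.35277.
- Kleitman and Winston (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Kolchin, Sevast'yanov and Chistyakov (1978). *Random Allocations*. Winston.
- Lunde, Yang, Levina and Zhu (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
- Marton (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54.
- Raskhodnikova and Smith (2016). Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*.
- Scott and Nowak (2005). A Neyman–Pearson approach to statistical learning. *IEEE Trans. Inf. Theory* 51.
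- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Veldt (2024). Growing a random maximal independent set produces a 2-approximate vertex cover. *SOSA*.
- Vogel, Bellet and Clémençon (2018). A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. *ICML*.
- Vovk (2012). Conditional validity of inductive conformal predictors. *ACML*.

## Appendix A. Proofs

### A.1 Lemma 1 (hub set)

The objective defining $\Phi_\mu$ is concave and continuous on a closed, bounded, convex subset of $L^2(Q\otimes Q)$. So it has a maximizer $b$. Put $w=\mu h_b$.

The gradient at $b$ is $1-w(x)-w(y)$. Hence, almost everywhere, $b=a$ where the gradient is positive and $b=0$ where it is negative. Let $B=\{w\ge1/2\}$. Then $a_0\le b$ almost everywhere, so $h_0\le1/(2\mu)$ almost everywhere. Adding a null set to $B$ makes this hold everywhere. Finally,
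$$\begin{aligned}\Phi_\mu(a)&=\iint b\,(1-w(x)-w(y))+\frac1\mu\int w^2\\&\ge\int_{B^c}\Big(h_0-2wh_0+\frac{w^2}\mu\Big)+\frac{Q(B)}{4\mu}.\end{aligned}$$
Since $w^2/\mu-2wh_0\ge-\mu h_0^2$, this gives (2). The last two claims follow from $\mu h_0\le1/2$. ∎

### A.2 Proposition 1 (penalized count)

We use Marton's inequality (Marton, 1996; see also Gozlan et al., 2017). For a product law $\Pi$ and any laws $\nu,\nu'$, the infimum over couplings $Z\sim\nu$, $Z'\sim\nu'$ satisfies
$$\inf\Big(\mathbb E\sum_i\mathbb P(Z_i\ne Z_i'\mid Z)^2\Big)^{1/2}\le\sqrt{2\mathrm{KL}(\nu\|\Pi)}+\sqrt{2\mathrm{KL}(\nu'\|\Pi)} .$$

**Lemma 2.** For any matcher, $\lambda\ge0$ and $\theta,t>0$,
$$\mathbb P\big(N_{\lambda+\theta}>\mathbb EN_\lambda+t/\theta\big)\le e^{-t},\qquad\mathbb P\big(N_\lambda<\mathbb EN_{\lambda+\theta}-t/\theta\big)\le e^{-t}.$$

*Proof.* Let $b$ attain $N_{\lambda+\theta}$ on a sample $z$, with row sums $d_i(z)$. Given another sample $z'$, set to zero the rows and columns where $z_i\ne z_i'$. The result is admissible for $z'$, and its row sums are no larger. Therefore
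$$N_\lambda(z')\ge N_{\lambda+\theta}(z)+\sum_i\Big(\frac\theta2d_i(z)^2-d_i(z)\mathbf 1\{z_i\ne z_i'\}\Big).$$
Under any coupling, condition on $Z$ and minimize over each $d_i$. This gives
$$\mathbb EN_\lambda(Z')\ge\mathbb EN_{\lambda+\theta}(Z)-\frac1{2\theta}\,\mathbb E\sum_i\mathbb P(Z_i\ne Z_i'\mid Z)^2 .$$
Let one sample have law $Q^n$, and the other $Q^n$ conditioned on an event $G$. By Marton's inequality, the infimum of the subtracted term is at most $\theta^{-1}\log(1/\mathbb P(G))$. For the first bound, condition $Z$ on the first event. For the second, condition $Z'$ on the second event. In both cases $\log(1/\mathbb P(G))\ge t$. ∎

Part (a) is the first bound of Lemma 2, applied to $N_0$ and $N_\lambda$.

For (b), substitute $b_{ij}=b(Z_i,Z_j)$ for a verifier $b\le a$ and use $b^2\le b$:
$$\mathbb EN_{2\lambda}(a)\ge\binom n2\Big[(1-2\lambda)\mathrm{FAR}(b)-2\lambda n\int h_b^2\Big].$$
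Write $\Gamma(a;Q)=(1-2\lambda)\binom n2\Phi_\mu(a)$. Since $1-2\lambda\ge1/2$, we have $\mathbb EN_{2\lambda}(a)\ge\Gamma(a;Q)$. Lemma 2 then gives, for every $a$ and $Q$,
$$\mathbb P\big(N_\lambda(a)<\Gamma(a;Q)-t/\lambda\big)\le e^{-t}.\tag{3}$$

*Thresholds.* For one score, consider the members with $\Gamma(a;Q)>s+K/\lambda$. Their events $\{N_\lambda(a)\le s\}$ are nested, and the union is that of an increasing sequence of them. By (3) it has probability at most $e^{-K}$. Sum over the $M$ scores.

*VC classes.* Draw $R=n^8$ units from $Q$, with empirical law $Q_R$, and draw the sample from them with replacement. By Sauer's lemma, $\mathcal H$ has at most $(R^2+1)^V\le n^{17V}$ restrictions to pairs of these units. Applying (3) to $Q_R$ gives
$$\mathbb P\big(\exists a:\ N_\lambda(a)<\Gamma(a;Q_R)-t/\lambda\big)\le n^{17V}e^{-t}.\tag{4}$$

The $n$ sampled indices are distinct with probability at least $1/2$. Given such indices, the sample has law $Q^n$ and the other units are independent of it. Suppose that the sample admits an $a$ with $N_\lambda(a)<\Gamma(a;Q)-t/\lambda-1$. Fix this $a$ and a maximizer $b\le a$ for $\Phi_\mu(a)$ under $Q$.

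Under $Q_R$, the quantities $\mathrm{FAR}(b)$ and $\int h_b^2$ are averages of $[0,1]$-valued kernels over pairs and triples. Given the sample, each has bias at most $3(n+1)/R$. Each has standard deviation at most $3/\sqrt R$, by the Efron–Stein inequality. Since $\mu\le n$, the objective at $b$ changes by at most $12/n^3$ in expected absolute value.

So with conditional probability at least $1/2$ we have $\Gamma(a;Q_R)\ge\Gamma(a;Q)-12/n\ge\Gamma(a;Q)-1$, and the event in (4) occurs. Thus a sample from $Q^n$ admits such an $a$ with probability at most $4n^{17V}e^{-t}$. Take $t=17V\log n+L+2$, for which $t/\lambda+1\le17K/\lambda$. ∎

### A.3 Proposition 2 (screening)

Let $X=\sum_rX_r$ be a sum of adapted variables in $[0,u]$, and let $\bar X$ be the sum of their conditional means. The bounds $2^y\le1+y$ and $2^{-y}\le1-y/2$ on $[0,1]$ give
$$\mathbb E\big[2^{X/u}e^{-\bar X/u}\big]\le1,\qquad\mathbb E\big[2^{-X/u}e^{\bar X/(2u)}\big]\le1.\tag{5}$$
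So each of the following fails with probability at most $e^{-L}$:
$$X\le2(\bar X+uL),\qquad\bar X\le2(X+uL).\tag{6}$$

Take $B,a_0,h_0$ from Lemma 1 and put $\beta=Q(B)$. Then
$$\int h_0\le4\alpha,\qquad\beta\le32\lambda\alpha n,\qquad\lambda nh_0\le1/8 .$$

Within a screen, define
$$f_r(x)=\mathbf 1_{A_r}(x)\int_{A_r}a(x,y)\,Q(dy).$$
This is non-increasing in $r$ and plays two roles. The conditional probability that $x$ is struck at step $r$ is $f_{r-1}(x)$. The mass struck at step $r$ is $f_{r-1}(Z_r)$. By symmetry of $a$,
$$\int f_r\le4\alpha+2\int_Bf_r.\tag{7}$$

**Step 1: the first screen caps impostor rates.** Put $\Lambda(x)=\sum_{r\le n}f_{r-1}(x)$. A point receives at most $D_1$ strikes. So $\mathbb E\Lambda(x)\le D_1$ and, by (5), $\mathbb Ee^{\Lambda(x)/2}\le2^{D_1}$.

Let $n_0=\lfloor n/2\rfloor\ge n/3$. Since $f_{n_0}\le\Lambda/n_0$, (7) gives
$$\mathbb E\int f_{n_0}\le4\alpha+6\beta D_1/n\le4\alpha D_1 .$$

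Let $\Delta=8D_1/n$ and $F=\{f_n>\Delta\}$. If $x\in F$, then $\sum_{r>n_0}f_{r-1}(x)>4D_1$. Given the first $n_0$ steps, this has probability at most $2^{D_1}e^{-2D_1}\le e^{-D_1}$, by (5). Hence $\mathbb E\int_Ff_n\le4\alpha D_1e^{-D_1}$. By Markov's inequality, outside probability $e^{-L}$,
$$\int_Ff_n\le4\alpha D_1e^{L-D_1}\le\frac{4D_1}{n^2},\qquad Q(F)\le\tfrac12\alpha n\,e^{L-D_1}\le\lambda\alpha n.\tag{8}$$
On this event, the two later blocks meet $F$ with probability at most $\alpha n^2e^{L-D_1}\le e^{-L}$.

**Step 2: the first screen removes little mass.** A removed point outside $B$ has at least $D_1/2$ strikes from outside $B$, or at least $D_1/2$ from $B$.

The first case has probability at most
$$\big(2enh_0(x)/D_1\big)^{D_1/2}\le e^2\lambda nh_0(x)\,e^{-D_1/2},$$
by the binomial tail bound and $e\lambda nh_0\le e/8<1/e$. By Markov's inequality, these points have mass at most $C\lambda\alpha n$ outside probability $e^{-L}$.

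For the second case we may assume $\beta>0$. Jensen's inequality gives $\mathbb E\exp\big(\frac1{2\beta}\int_B\Lambda\big)\le2^{D_1}$. Since $D_1\ge16L$, we get $\int_B\Lambda\le2\beta D_1$ outside probability $e^{-L}$. Let
$$X_r=\mathbf 1_B(Z_r)\min\{1,\ f_{r-1}(Z_r)/(32\beta)\}.$$
Then $\bar X\le D_1/16$, and (6) gives $X\le D_1/4$ outside a further probability $e^{-L}$.

So at most $D_1/4$ steps have $X_r=1$. The other steps with $Z_r\in B$ strike a total mass of at most $8\beta D_1$, counted with multiplicity. Each point in the second case receives at least $D_1/4$ of those strikes, so these points have mass at most $32\beta$. Including $B$ itself, the first screen removes mass at most $C\lambda\alpha n$.

From now on we delete $F$ from the output of the first screen. If the later blocks avoid $F$, this changes $v$ only by setting it to zero on $F$. By (8), restoring $F$ adds at most $8D_1/n^2$ to the FAR, and it cannot lower the TAR. After the deletion, $f_r\le\Delta$ throughout the second screen. Note that $\Delta L\le8\alpha n$.

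**Step 3: the second screen.** The mass of $B$ struck at step $r$ lies in $[0,\Delta]$ and has conditional mean $\int_Bf_{r-1}$. These masses sum to at most $D_2\beta$. By (6),
$$\sum_r\int_Bf_{r-1}\le2D_2\beta+2\Delta L\le17\alpha n.\tag{9}$$
Monotonicity and $4D_2/n\le1/(4\mu)$ give
$$2\int_Bf_n\le\frac\beta{4\mu}+\frac{32LD_1}{n^2}.\tag{10}$$

By (7) and (9), $\sum_r\int f_{r-1}\le38\alpha n$, so $\int f_n\le38\alpha$. By (6), the total mass struck is at most $92\alpha n$. Each removed point has $D_2\ge1/(128\lambda)$ strikes, so the removed mass is at most $C\lambda\alpha n$.

**Step 4: the discount.** Condition on $A$, let $Z_j$ now denote the third block, and put $p=12\lambda$. By (6),
$$\int_A(1-v)\le p\sum_jf_n(Z_j)\le2p(38\alpha n+\Delta L)\le C\lambda\alpha n .$$
Together with the earlier steps, $\int(1-v)\le C\lambda\alpha n$. Both marginals of $P$ are $Q$, so $\mathrm{TAR}(a)-\mathrm{TAR}(a^v)\le2\int(1-v)$. This proves the TAR bound.

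For the FAR, let $a'$ be $a$ restricted to pairs in $A\setminus B$. Put $h=h_{a'}\le h_0$ and $d'(x)=\sum_ja'(x,Z_j)$. Then
$$\mathrm{FAR}(a^v)\le2\int_Bf_n+\int h-G,\qquad G=\int h\,\big(1-(1-p)^{d'}\big).$$
We have $pn=3\mu$, and $1-e^{-3y}\ge3y/2$ on $[0,1/2]$. So $\mathbb EG\ge\frac32\mu\int h^2$.

Removing one $Z_j$ lowers $G$ by an amount in $[0,u]$, where $u=p/(2\mu)^2\le D_1/n^2$. These amounts sum to at most $G$, because $dp(1-p)^{d-1}\le1-(1-p)^d$. Such a self-bounding function satisfies $\mathbb P(G\le\mathbb EG-y)\le\exp(-y^2/(2u\,\mathbb EG))$ (Boucheron et al., 2013, Theorem 6.12). Hence, outside probability $e^{-L}$,
$$G\ge\mathbb EG-\sqrt{2uL\,\mathbb EG}\ge\tfrac23\mathbb EG-\tfrac32uL\ge\mu\int h^2-\tfrac32uL .$$

The map $y\mapsto y-\mu y^2$ increases on $[0,1/(2\mu)]$, so $\int(h-\mu h^2)\le\int(h_0-\mu h_0^2)$. Combining this with (10) and (2) proves the FAR bound. We excluded nine events, each of probability at most $e^{-L}$. ∎

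### A.4 Theorem 1 (standard rules)

We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Testing.* If a test between two laws has both errors at most $\delta$, their KL divergence is at least $\log(1/(4\delta))$. For $\delta\le1/20$ this is at least $L/4$.
- *Assouad's lemma.* For $\sigma$ uniform on $\{\pm1\}^V$, any estimate gets an expected fraction at least $(1-\mathrm{TV})/2$ of the signs wrong. Here TV is the largest total variation distance between the data laws of two sign vectors that differ in one place.

Throughout, $\gamma=30\varepsilon\le0.3$, so $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. A population is *diagonal* if its genuine pairs are $(X,X)$ with $X\sim Q$. Then all images of an identity share one embedding, which other identities may also have.

**(a)** Split $[0,1]$ into $2V$ equal intervals $J_{j,\pm}$, and add $2V$ hub points $z_{j,\pm}$. For $\tau\in\{\pm1\}^V$, let $a_\tau$ accept the pairs $(x,x)$ with $x\in\bigcup_jJ_{j,\tau_j}$, and all pairs $\{z_{j,\tau_j},x\}$ with $x\in[0,1]$. The class consists of these matchers and $0$.

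Choose $\rho\ge0.92$ with $\rho(1-\rho)=\alpha/(1-\gamma)$, so that $1-\rho\le2\alpha$. The diagonal population $Q_\sigma$ puts mass $\rho$ uniformly on $[0,1]$ and mass $(1-\rho)(1\mp\gamma\sigma_j)/(2V)$ on $z_{j,\pm}$. If $\tau$ and $\sigma$ differ in a fraction $\mathrm{err}$ of the signs, then
$$\mathrm{TAR}(a_\tau)=\frac\rho2,\qquad\mathrm{FAR}(a_\tau)=\alpha\Big(1+\frac{2\gamma\,\mathrm{err}}{1-\gamma}\Big).$$

A mixture that meets both targets has weight at least $1-2.2\varepsilon$ on the non-zero members. So their mean $\mathrm{err}$ is at most $0.1$. Sampling one of them estimates $\sigma$ with expected error at most $0.1+2\delta\le0.2$, which forces $\mathrm{TV}\ge0.6$. Changing one sign costs KL at most $6m\alpha\gamma^2/V$. Pinsker's inequality gives the claim.

**(b)** Take the diagonal population with mass $1/(4m)$ at a hub $z$ and the rest uniform on $[0,1]$. Let $J$ be an interval of mass $2\alpha m$. Let $g=1$ on equal pairs in $[0,1]$ and on pairs $\{z,x\}$ with $x\in J$, and let $g=0$ otherwise. The matcher $\mathbf 1\{g\ge1\}$ has FAR $\alpha$ and TAR $1-1/(4m)$.

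Exactly one calibration unit equals $z$ with probability at least $3/16$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So, with conditional probability at least $1/2$, the number of calibration pairs with score 1 is at least
$$\lfloor2\alpha m(m-1)\rfloor\ge\Big\lfloor\alpha\tbinom{m+2}2\Big\rfloor .$$
Every trial then has too large a rank. ∎

### A.5 Theorem 3 (all rules)

**(a)** Let $r=2\lceil1/(8\alpha)\rceil$, $q=\sqrt{\alpha/r}$ and $\rho=rq\in[0.5,0.6]$. The diagonal population $Q_0$ has $r$ atoms $x_i$ of mass $q$, and its remaining mass is uniform. The equality matcher has FAR $\alpha$, so $\mathrm{TAR}^*=1$.

Call $\phi$ *good* if its TAR under $Q_0$ is at least $1-\varepsilon$. A good $\phi$ satisfies
$$\sum_i\big(1-\phi(x_i,x_i)\big)\le2\varepsilon r,\qquad\int_0^1\big(1-\phi(z,z)\big)\,dz\le2.5\varepsilon.\tag{11}$$
Under $Q_0$, an accurate learner's output is good with probability at least $1-\delta$. We give three alternatives under which good verifiers violate the level.

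*Heavier atoms.* Multiply each atom's mass by $1+2\varepsilon$, taking the mass from the uniform part. By (11), every good $\phi$ has FAR at least $\alpha(1+2\varepsilon)^2(1-2\varepsilon)>\alpha$. So goodness is a test with both errors at most $\delta$. The KL divergence is at most $6m\varepsilon^2$, which gives $m\ge cL/\varepsilon^2$.

*Uneven atoms.* Pair the atoms and give the $j$th pair masses $q(1\pm3\sqrt\varepsilon\,\sigma_j)$, with uniform random signs. For every $\sigma$, a good $\phi$ has FAR at least $q^2\big(r(1+9\varepsilon)-8\varepsilon r\big)>\alpha$. The mixture of the data laws, compared with $Q_0^m$, satisfies
$$1+\chi^2=\mathbb E\Big(1+18q\varepsilon\sum_{j\le r/2}\sigma_j\sigma_j'\Big)^m\le\exp(81\alpha m^2\varepsilon^2),$$
where $\sigma'$ is an independent copy of $\sigma$. Since $\mathrm{KL}\le\log(1+\chi^2)$, we get $m\ge c\sqrt{L/\alpha}/\varepsilon$.

*A missed atom.* Form $Q_z$ by moving mass $\pi=3\sqrt{\varepsilon\alpha}$ from the uniform part to a point $z$. Then $Q_z\ge e^{-5\pi}Q_0$. By (11), a good $\phi$ has $\phi(z,z)\ge1/2$ for at least three quarters of the points $z$. For these $z$, its FAR under $Q_z$ is at least $\alpha(1-2\varepsilon)+\pi^2/2>\alpha$. Averaging over $z$ gives $\delta\ge\frac34(1-\delta)e^{-5\pi m}$, so $m\ge cL/\sqrt{\varepsilon\alpha}$.

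**(b)** It suffices to give a class $\{0\}\cup\{a_\sigma\}$ for whichever term is larger. In both constructions, $\mathrm{FAR}(a_\sigma)=\alpha$ under population $\sigma$. Moreover, for some $\kappa>0$, the signed measure $\xi=P-\kappa\,Q\otimes Q$ is non-negative on $\{a_\sigma=1\}$ and non-positive elsewhere. So any $\phi$ that meets both targets satisfies
$$\int|a_\sigma-\phi|\,d|\xi|=\int(a_\sigma-\phi)\,d\xi\le\varepsilon.\tag{12}$$

*The term $V/\varepsilon^2$.* Let $r=\lfloor(1+1/V)/(4\alpha)\rfloor$ and $\rho^2=4r\alpha/(1+1/V)\in[1/2,1]$. Take $r$ disjoint copies of the complete bipartite graph with $2V$ vertices on each side. Partition the $4rV^2$ edges into 4-cycles, and the cycles into $V$ equal groups. Label the edges of each cycle alternately $+$ and $-$.

An identity is a given edge of group $j$ and label $\pm$ with probability $\rho(1\pm\gamma\sigma_j)/(4rV^2)$. Its images are independent uniform endpoints of that edge. With probability $1-\rho$, an identity is instead a uniform point of a separate interval. Under $Q$, each vertex has mass $\rho/(4rV)$.

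Let $a_\sigma$ accept all equal pairs and, in each group $j$, the edges labelled $\sigma_j$. Its FAR is $\rho^2(1+1/V)/(4r)=\alpha$. Take $\kappa=r/\rho$. The ratio of $P$ to $Q\otimes Q$ is $\kappa(1\pm\gamma\sigma_j)$ on edges and $2V\kappa$ on equal vertices, so $\xi$ has the required signs.

The measure $|\xi|$ is uniform on the edges, with total mass $\rho\gamma/2$. By (12), the mean of $|a_\sigma-\phi|$ over the edges is at most $0.1$. The values of $\phi$ on the edges therefore give a randomized estimate of $\sigma$ with expected error at most $0.2$. Changing one sign costs KL at most $3m\gamma^2/V$. Assouad's lemma and Pinsker's inequality give $m\ge cV/\varepsilon^2$.

*The term $\sqrt{V/\alpha}/\varepsilon$.* This term is the larger one only if $V\le\varepsilon^2/\alpha$, which we now assume. Put
$$r'=\Big\lfloor\frac1{4V\alpha}\Big\rfloor\ge\frac1{8\varepsilon^2},\qquad r=\Big\lfloor\frac{r'}{1+\gamma}\Big\rfloor,\qquad\gamma'=\frac{r'}r-1\in[\gamma,2\gamma],\qquad\rho^2=4Vr'\alpha\in[\tfrac12,1].$$

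Take disjoint intervals $J_0$ and $J_{j,\pm}$. The diagonal population has mass $1-\rho$ uniformly on $J_0$ and mass $\rho/(2V)$ on each $J_{j,\pm}$. That mass is spread evenly over $r'$ atoms in $J_{j,\sigma_j}$ and over $r$ atoms in $J_{j,-\sigma_j}$. The atoms are placed independently and uniformly at random.

Let $a_\sigma$ be equality on $J_0\cup\bigcup_jJ_{j,\sigma_j}$. Its FAR is $\rho^2/(4Vr')=\alpha$. Let $1/\kappa$ be the average of the two atom masses. Then $|\xi|\ge(\gamma'/3)P$ on the diagonal. By (12),
$$\mathbb E\,|a_\sigma(X,X)-\hat\phi(X,X)|\le0.1+2\delta\le0.2\tag{13}$$
for a fresh $X\sim Q$.

Consider $\ell\ge1$ draws in one interval. If $s$ distinct values have been seen, the next draw repeats one of them with probability $s/r$ or $s/r'$. Everything else has the same law in the two cases. For $\ell\le r/2$, the chain rule and the $\chi^2$ bound for Bernoulli laws give $\mathrm{KL}\le\gamma'^2\ell(\ell-1)/r'$. Hence
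$$\mathrm{TV}\le\gamma'(\ell-1)/\sqrt{r'}.$$
For $\ell>r/2$ the right side exceeds one, so the bound always holds.

Now condition on the intervals containing the data and $X$, which carry no information about $\sigma$. If $X$ falls in $J_{j,\pm}$, then guessing $a_\sigma(X,X)$ is guessing $\sigma_j$. On average, at most $m/V$ data points fall in these two intervals. So the left side of (13) is at least
$$\frac\rho2\Big(1-\frac{\gamma'm}{V\sqrt{r'}}\Big).$$
Since $\rho/2\ge0.35$, this forces $m\ge0.4V\sqrt{r'}/\gamma'\ge c\sqrt{V/\alpha}/\varepsilon$. ∎

### A.6 Theorem 4 (exact constant)

**Upper bound.** Fix $z_\delta<z<z'$ and let $\alpha\binom m2\sim4z'^2/\varepsilon^2$. Put
$$\omega=\min\{\log(1/\varepsilon),\ (\varepsilon^2/\alpha)^{1/10}\}\to\infty,$$
so that $\alpha m=O(\omega^{-5})$.

Reserve three blocks of $n'=\lfloor m/\omega\rfloor$ units for screening, with parameters $\lambda'=\omega^4\varepsilon$ and $L=\omega$. Let $\mu=4\lambda'n'$. On the remaining $n\sim m$ units, put $\lambda=\omega\varepsilon$ and $k=\alpha\binom n2$. Call a threshold feasible if
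$$N_\lambda(a)\le(1-\lambda)\big(k+z\sqrt k\big).$$
Let $\hat a$ be the largest feasible threshold matcher. We prove two claims along arbitrary sequences of populations and matchers, so they hold uniformly.

Both use Poisson approximation. Keep each sample pair independently with probability $b(Z_i,Z_j)$. Let $X$ be the number of kept pairs, and $Y$ the number of unordered couples of kept pairs that share an index. Then $\operatorname{Var}X\le\mathbb EX+2\mathbb EY$, and the Chen–Stein bound (Barbour et al., 1992) gives
$$\mathrm{TV}\big(X,\mathrm{Poisson}(\mathbb EX)\big)\le2n\,\mathrm{FAR}(b)+2\,\mathbb EY/\mathbb EX.\tag{14}$$

*Claim 1. If $\mathrm{FAR}(a)\le\alpha$, then $a$ is infeasible with probability at most $\Psi(z)+o(1)$.*

Let $s=\omega^{-1/2}$. Write $a=a_1+a_2$, where $a_2$ keeps the pairs with an endpoint in $\{h_a>s/n\}$. Let $k_1,k_2$ be the expected match counts of $a_1,a_2$, so that $k_1+k_2\le k$. The penalty is superadditive, so $N_\lambda(a)\le N_\lambda(a_1)+N_\lambda(a_2)$.

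Consider any match graph with degrees $d_i$, and let $0<\theta\le1/4$. Apply $\theta y^2/2\ge w_iy-w_i^2/(2\theta)$ to the $i$th row sum $y$, with $w_i=\theta\min(d_i,2)$. This gives
$$N_\theta\le(1-\theta)N_0-\frac\theta2\sum_{i:\,d_i\ge2}d_i.\tag{15}$$

For a match of $a_2$, an endpoint in $\{h_a>s/n\}$ has a second match with probability at least $s/2$. With $\theta=\lambda/(1+s/4)$, (15) gives $\mathbb EN_\theta(a_2)\le(1-\lambda)k_2$. By Lemma 2,
$$N_\lambda(a_2)\le(1-\lambda)k_2+O_{\mathbb P}\big(1/(s\lambda)\big)=(1-\lambda)k_2+o_{\mathbb P}(\sqrt k).$$

By (15) again, $N_\lambda(a_1)\le(1-\lambda)N_0(a_1)$. By (14), $N_0(a_1)$ is within $2\alpha n+2s\to0$ of $\mathrm{Poisson}(k_1)$ in total variation. Since $k_1\le k$ and $k\to\infty$, the claim follows.

*Claim 2. Fix $u>0$. If $\Phi_\mu(a)>\alpha':=\alpha\big(1+(z+u)/\sqrt k\big)$, then $a$ is feasible with probability at most $\Psi(u)+o(1)$.*

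Take the smallest multiple $b$ of a maximizer for which $\mathrm{FAR}(b)-\mu\int h_b^2=\alpha'$. Then $\mathrm{FAR}(b)\le2\alpha'$. Define $X,Y$ from $b$, and put $y=\mathbb EY=\binom n2(n-2)\int h_b^2$. Using the kept pairs as the array in $N_\lambda$ gives
$$N_\lambda(a)\ge(1-\lambda)X-\lambda Y,\qquad\mathbb EX\ge k+(z+u)\sqrt k+\mu y/n .$$
Since $\mu/(\lambda n)\to\infty$, Markov's inequality gives $2\lambda Y\le\mu y/(2n)$ with probability $1-o(1)$. On this event, feasibility implies
$$X\le\mathbb EX-u\sqrt k-\mu y/(2n).$$

Pass to a subsequence on which $y/k\to0$ or $y/k$ is bounded below. In the first case $\mathbb EX\sim k$, and (14) bounds the probability by $\Psi(u)+o(1)$. In the second, $\operatorname{Var}X=O(y)$ and $(\mu/n)^2y\to\infty$, so Chebyshev's inequality bounds it by $o(1)$. This proves the claim.

Thresholds are nested, and the oracle is attained by the largest one with FAR at most $\alpha$. By Claim 1, $\mathrm{TAR}(\hat a)\ge\mathrm{TAR}^*$ outside probability $\Psi(z)+o(1)$. By Claim 2 and the nesting argument of A.2, $\Phi_\mu(\hat a)\le\alpha(1+2z/\sqrt k)$ outside probability $\Psi(z)+o(1)$. Letting $u$ grow in Claim 2 shows that $\Phi_\mu(\hat a)\le2\alpha$ with probability $1-o(1)$.

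Now apply Proposition 2 with $(n',\lambda')$. Its error terms are $LD_1/n'^2=O(\varepsilon\alpha/\omega)$ and $\lambda'\alpha n'=O(\varepsilon/\omega^2)$. Since $2z/\sqrt k\sim\varepsilon z/z'$ and $\Psi(z)<\delta$, the verifier
$$\Big(1-\frac\varepsilon2\Big(1+\frac z{z'}\Big)\Big)\hat a^v$$
is eventually accurate. Let $z'\downarrow z_\delta$.

**Lower bound.** A learner may ignore data. So it suffices to rule out accuracy when $k=\alpha\binom m2\sim4z^2/\varepsilon^2$ for a fixed $0<z<z_\delta$. Fix $\theta$ with $1<\theta<z_\delta/z$.

Consider diagonal populations that are uniform on $r$ atoms placed independently and uniformly in $[0,1]$, for
$$r_0=\lceil1/\alpha\rceil\qquad\text{and}\qquad r_1=\lfloor(1-\theta\varepsilon)/\alpha\rfloor .$$
Under $r_0$ we have $\mathrm{TAR}^*=1$, so $1-\mathrm{TAR}(\hat\phi)\le\varepsilon$ with probability at least $1-\delta$. Under $r_1$ we have $\mathrm{FAR}\ge\mathrm{TAR}/r_1$, so $1-\mathrm{TAR}(\hat\phi)\ge\theta\varepsilon$ with probability at least $1-\delta$.

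Let $S$ be the number of atoms seen, and define the statistic
$$T_r=\frac1r\Big[\sum_{x\text{ seen}}\big(1-\hat\phi(x,x)\big)+(r-S)\int_0^1\big(1-\hat\phi(x,x)\big)\,dx\Big].$$
Given the data, the unseen atoms are independent and uniform. So under $r$,
$$1-\mathrm{TAR}(\hat\phi)=T_r+O_{\mathbb P}(\sqrt\alpha)=T_r+o_{\mathbb P}(\varepsilon).$$
Also $T_{r_1}=(1+o(1))T_{r_0}$ uniformly, because $S\le m=o(r)$. Comparing $T_{r_0}$ with $(1+\theta)\varepsilon/2$ therefore tests $r_0$ against $r_1$ with both errors at most $\delta+o(1)$.

The likelihood of the data is proportional to $r(r-1)\cdots(r-S+1)/r^m$, so the likelihood ratio is monotone in $S$. Since $m/r\to0$ and $m^2/r\to\infty$, the number of repeats $m-S$ is asymptotically normal with variance $(1+o(1))k$ under both laws (Kolchin et al., 1978). Its mean is $\sum_{i<m}\big(1-(1-1/r)^i\big)$, so the two means differ by $(1+o(1))\theta\varepsilon k$.

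The Neyman–Pearson lemma now requires $\theta\varepsilon\sqrt k\ge2z_\delta-o(1)$, that is, $\theta z\ge z_\delta$. This contradicts the choice of $\theta$. ∎
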